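\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.8in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\title{Local quantum state diffusion reaches a universal prior in linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Reverse quantum state diffusion generates an ensemble of pure states from a prior, provided that the forward process forgets the ensemble in total variation. For $n$ qubits this is a statement about a manifold of dimension $2^{n+1}-2$, and the existing guarantee uses $4^n-1$ jump operators acting on the whole system. We show that a chain of qubits with single-qubit monitoring and bounded nearest-neighbour interactions takes every ensemble to within total variation distance $\varepsilon$ of an explicit prior in time $O(n+\log(1/\varepsilon))$. The dependence on $n$ is optimal among all two-body dynamics of the same strength, and reaching the uniform prior with such dynamics would take exponential time. The main tool is a quantitative H\"ormander theorem with constant $e^{O(r^2)}$, where $r$ is the length of the commutators involved. It also relates the mixing of wave functions to the measurement-induced transition. For monitored qubits with connected two-body interactions, the mixing time of the ensemble is at most twice that of the density matrix plus $O(n^2)$ purification times. In a mixed phase it is exponential in $n$.
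\end{abstract}

\section{Introduction}\label{sec: intro}
When the environment of an open quantum system is observed by heterodyne detection, the state of the system stays pure and performs a diffusion on complex projective space. This is quantum state diffusion \cite{gisin,barchielli}. Its time reversal was derived by Bompais, Gu\c{t}\u{a} and Garrahan \cite{bgg} and by Vu and Rebentrost \cite{vr}, who use it as a generative model in the manner of \cite{song}. The forward process turns an ensemble of states into a fixed prior, and a backward stochastic differential equation (SDE) turns the prior back into the ensemble. The total variation distance between the final forward law and the prior bounds the error of this procedure when the score is exact.

The error bounds of \cite{vr} use the global depolarizing channel. For $n$ qubits it has $4^n-1$ jump operators, most of which act on a finite fraction of the system. We ask whether a many-body system with local interactions and local monitoring can do the same work in polynomial time.

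There are two reasons to expect that it cannot. Monitoring single qubits without interactions keeps product states product and entangled states entangled, so the total variation distance between the corresponding outputs equals one at all times. With interactions, a polynomial number of noise sources has to randomize exponentially many amplitudes, and we will see that reaching the uniform distribution in this way does take exponential time.

The answer is nevertheless positive. Our main result is a forward process on a chain, with at most $3n$ single-qubit jump operators, which forgets every initial ensemble in time $O(n)$ (Theorem \ref{thm: prior}). Its prior is a random bit string evolved for one unit of time. After the process, even an exact classical description of the wave function reveals almost nothing about the input, and the moments $\E[\psi^{\otimes k}]$ have converged for all $k$ at once. The backward SDE started from this prior generates any ensemble (Corollary \ref{cor: generation}). No two-body process of the same strength is faster by more than a constant factor, whatever its geometry (Theorem \ref{thm: lower}).

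The proof combines two effects. Local noise cannot move the state far in most directions, but it erases every difference smaller than $e^{-Cn^2}$ in unit time (Proposition \ref{prop: smoothing}). Measurements contract differences exponentially, so they reach that scale in polynomial time. If we measure the bits of an error-correcting code, the contraction rate is proportional to $n$ and linear time is enough.

The same argument bounds the mixing time of a time-independent monitored system by its purification time and the mixing time of its Lindbladian (Theorem \ref{thm: mixing}). It also gives non-uniform smooth priors with a spectral gap independent of $n$ (Corollary \ref{cor: gap}). The gap and the forgetting rate of non-uniform priors were left open in \cite{vr}.

Section \ref{sec: qsd} fixes the notation, and Section \ref{sec: smoothing} states the smoothing estimate. Section \ref{sec: forgetting} derives the upper bounds, Section \ref{sec: lower} states the lower bounds, and Section \ref{sec: discussion} discusses the scope of the results. The remaining proofs are in Appendices \ref{app: depth}--\ref{app: lower}.

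\paragraph{Comparison with earlier work.}
The closest generative model is that of Liu, Zhuang, Hou and You \cite{liu}. They use single-qubit weak measurements, whose output approaches a random product state in Wasserstein distance. Their generation bound assumes that the learned control has a Lipschitz constant that is small compared with the measurement rate. Convergence in total variation removes the need for such an assumption. Wu, Tong, Mao and Zhang \cite{wu} obtain Scrooge ensembles as stationary laws. They use jump operators built from a unitary $1$-design on the whole system, and prove convergence without a rate.

Benoist, Fraas, Pautrat and Pellegrini \cite{bfpp} proved that purification and ergodicity of the Lindbladian imply exponential convergence in Wasserstein distance. Lemma \ref{lem: rank one} below is their rank-one argument. Explicit purification rates are studied in \cite{bagg}, and explicit Wasserstein bounds for a model with global Clifford gates in \cite{zhen}. The purification transition is due to Gullans and Huse \cite{gh}, and accompanying transitions of state ensembles in hybrid circuits are studied in \cite{mandal}.

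In a fixed dimension, smoothing follows from H\"ormander's theorem \cite{hormander}. We follow the probabilistic proof of Malliavin and Bismut \cite{nualart}, with a short-time expansion in the spirit of Kusuoka and Stroock \cite{ks}. What is new is the dependence on the size of the system. Iterating Norris' lemma \cite{norris} loses a power at each commutator, which gives a doubly exponential constant for commutators of length $n$.

\section{Quantum state diffusion}\label{sec: qsd}
We consider $n\ge2$ qubits and set $d=2^n$. The letters $C,c$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert-Schmidt norm. The manifold of pure states is $\cP=\mathbb{CP}^{d-1}$, with the Fubini-Study probability measure $m$ and the distance $\dist(\psi,\chi)=(1-|\langle\psi|\chi\rangle|^2)^{1/2}$. A ball of radius $\varrho$ has measure $\varrho^{2(d-1)}$. If $[\phi]$ denotes the ray of a vector $\phi$, then
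\begin{align}
\dist([\phi],[\phi'])\le\|\phi-\phi'\|/\|\phi\|.\label{eq: dist}
\end{align}

A Lindbladian $\cL$ is specified by a Hamiltonian $H$ and jump operators $L_k$, $k\geq1$, which we take traceless as usual. Put $K=-iH-\frac12\sum_kL_k^\dagger L_k$ and $l_k=\langle\psi|L_k|\psi\rangle$. Gisin's equation is
\begin{align}
|d\psi\rangle=A|\psi\rangle\,dt+\sum_kB_k|\psi\rangle\,d\xi_k,\qquad A=K+\sum_k\Big(l_k^*L_k-\frac12|l_k|^2\Big),\qquad B_k=L_k-l_k,\label{eq: gisin}
\end{align}
where $d\xi_j\,d\xi_k^*=\delta_{jk}\,dt$ and $d\xi_j\,d\xi_k=0$. We denote its transition operator by $P_t$, its generator by $\mathcal{W}$, and the law at time $t$ by $p_t$. A \emph{schedule} is a Lindbladian that is piecewise constant in time on $[0,T]$. Its \emph{strength} and its \emph{cost} are
\begin{align}
M:=\|H\|+\sum_k\|L_k\|^2,\qquad S:=\int_0^TM\,dt .
\end{align}
The cost does not depend on the unit of time. A chain with bounded local terms has $M=O(n)$.

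We work with the linear form of the equation \cite{barchielli}. Define the random propagator $g_t$ by
\begin{align}
dg_t=Kg_t\,dt+\sum_kL_kg_t\,d\xi_k,\qquad g_0=I.\label{eq: linear}
\end{align}
With $\E$ and $\Prob$ referring to the Wiener measure, we have
\begin{align}
\E[g_t^\dagger g_t]=I,\qquad (P_tf)(\psi)=\E\big[\|g_t\psi\|^2f([g_t\psi])\big].\label{eq: born}
\end{align}
The weight $\|g_t\psi\|^2$ is the Born probability density of the measurement record. Propagators over disjoint time intervals are independent. Since $d\xi_j\,d\xi_k=0$, holomorphic functions of $g_t$ obey the ordinary chain rule. In particular $dg^{-1}=-g^{-1}(K\,dt+\sum_kL_k\,d\xi_k)$. The standard moment bounds for linear SDEs, applied to each column of $g$ and each row of $g^{-1}$, give for $p\ge2$
\begin{align}
\E\sup_{t\le T}\|g_t\psi\|^p\le C_p\,e^{C_pS},\qquad \E\sup_{t\le T}\|g_t^{\pm1}\|^p\le C_p\,d^{p/2}e^{C_pS}.\label{eq: moments}
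\end{align}

\section{Smoothing by local noise}\label{sec: smoothing}
\subsection{The depth of a Lindbladian}
Local noise reaches most directions of $\cP$ only through commutators. Normalize the operators as $\hat L_0=K/M$ and $\hat L_k=L_k/\sqrt M$. By a \emph{bracket} we mean one of the $\hat L_k$ with $k\ge1$, or an iterated commutator of two or more of the $\hat L_k$ with $k\geq0$. Any arrangement of the parentheses is allowed.

\begin{definition}[Depth]\label{def: depth}
Let $r\ge n$ be an integer. A Lindbladian has \emph{depth} $r$ if for every traceless matrix $U$ there is a bracket $W$ with at most $r$ factors such that $|\tr(U^\dagger W)|\ge2^{-r^2}\|U\|_2$.
\end{definition}

Every Lindbladian whose brackets span the traceless matrices has some finite depth. For monitored interacting qubits the depth is linear in $n$, even when the couplings are exponentially weak. We write $X_i,Y_i,Z_i$ for the Pauli matrices of qubit $i$.

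\begin{lemma}[Two-body interactions]\label{lem: depth}
Suppose that the jump operators include $\sqrt\gamma X_i,\sqrt\gamma Y_i,\sqrt\gamma Z_i$ for every $i$, and that $K$ is a sum of terms acting on at most two qubits. Suppose that on each edge of some connected graph on the qubits, one of the nine two-qubit Pauli coefficients of $K$ has modulus at least $J$. If $\gamma,J\ge8^{-n}M$, then the Lindbladian has depth at most $Cn$.
\end{lemma}

The proof is in Appendix \ref{app: depth}. Our basic example is the monitored Ising chain
\begin{align}
\cL_{\rm Is}:\qquad H=\sum_{i=1}^{n-1}Z_iZ_{i+1},\qquad\{L_k\}=\{X_i,Y_i,Z_i:1\le i\le n\}.\label{eq: ising}
\end{align}

\subsection{The smoothing estimate}
A small change of the initial state is invisible in the final law if it can be compensated by a small change of the record. For this, the record must act on every direction of the propagator. A fixed direction is acted on with strength $h^{O(r)}$ during a time window of length $h$, with a probability $C^{-r}$ that does not depend on $h$. We need all directions simultaneously, and a net of directions has doubly exponential size. But there are $1/h$ windows in unit time. With $h=e^{-Cr}$, the probability that all of them fail is small enough for a union bound over the net. Appendix \ref{app: smoothing} carries out this argument.

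\begin{proposition}[Quantitative H\"ormander theorem]\label{prop: smoothing}
If a Lindbladian has depth $r$, then for all $t\ge1/M$ and all $\psi,\chi\in\cP$,
\begin{align}
\TV\big(P_t(\psi,\cdot),P_t(\chi,\cdot)\big)\le e^{Cr^2}\,\dist(\psi,\chi).
\end{align}
\end{proposition}

\section{Forgetting the initial ensemble}\label{sec: forgetting}
\subsection{Mixing from purification}
If the propagator is close to rank one, the record almost determines the output. The input then matters only through the probability of the record, which depends on the density matrix alone \cite{bfpp}. Let $s_1\ge s_2$ be the two largest singular values of a propagator $g$, and let $e(g)\in\cP$ be a top left singular vector, chosen measurably. The component of $g\psi$ orthogonal to $e(g)$ has norm at most $s_2$. Hence $\|g\psi\|^2\,\dist([g\psi],e(g))\le s_1s_2$, and \eqref{eq: born} gives the following.

\begin{lemma}[Rank-one approximation]\label{lem: rank one}
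Let $P$ and $g$ be the transition operator and the propagator of a schedule. Let $u:\cP\to[0,1]$ be $\Lambda$-Lipschitz, and put $O:=\E[u(e(g))\,g^\dagger g]$. Then $0\le O\le I$, and for all $\psi$,
\begin{align}
\big|(Pu)(\psi)-\langle\psi|O|\psi\rangle\big|\le\Lambda\,\E[s_1s_2].
\end{align}
\end{lemma}

For a time-independent Lindbladian, define
\begin{gather*}
\Delta(t):=\sup_{\psi,\chi}\TV\big(P_t(\psi,\cdot),P_t(\chi,\cdot)\big),\qquad
\Delta_{\cL}(t):=\sup_{\rho,\rho'}\tfrac12\big\|e^{t\cL}(\rho-\rho')\big\|_1,\\
a(t):=\sup_{\psi\perp\chi}\E\|g_t\psi\wedge g_t\chi\|,
\end{gather*}
where $\rho,\rho'$ are density matrices. The quantity $a(t)$ is the mean concurrence left at time $t$ between the system and a reference qubit that was initially maximally entangled with it, in the worst case. All three functions are at most one and are submultiplicative. We call $t_{\rm mix}$, $t_{\cL}$ and $t_{\rm pur}$ the times at which they respectively fall to $1/2$, and we put $\lambda_{\rm pur}:=-\lim_{t\to\infty}t^{-1}\log a(t)$.

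We need two facts about $a(t)$. First, $s_1s_2=\|\wedge^2g\|\le\sum_{i<j}\|ge_i\wedge ge_j\|$ in any orthonormal basis, so $\E[s_1s_2]\le d^2a(t)$. Second, $\E[g_t\psi\wedge g_t\chi]=e^{tK}\psi\wedge e^{tK}\chi$, so $a(t)\ge e^{-2Mt}$ and $1/M\le3t_{\rm pur}$.

\begin{theorem}[Mixing from purification]\label{thm: mixing}
For a Lindbladian of depth $r$ and all $s,t\ge0$,
\begin{align}
\Delta(s+t+1/M)\le\Delta_{\cL}(s)+e^{Cr^2}a(t).\label{eq: mixing}
\end{align}
Consequently,
\begin{align}
t_{\cL}\le t_{\rm mix}\le2t_{\cL}+Cr^2\,t_{\rm pur}.\label{eq: times}
\end{align}
Moreover, $\min\{\mathrm{gap}(\cL),\lambda_{\rm pur}\}\le\mathrm{gap}(\mathcal{W})\le\mathrm{gap}(\cL)$.
\end{theorem}

\begin{proof}
Let $0\le f\le1$. By Proposition \ref{prop: smoothing}, $u=P_{1/M}f$ is $e^{Cr^2}$-Lipschitz. By Lemma \ref{lem: rank one}, $P_{t+1/M}f$ is uniformly within $e^{Cr^2}d^2a(t)$ of a linear observable $\langle\psi|O|\psi\rangle$ with $0\le O\le I$. The operator $P_s$ maps this observable to $\tr(O\,e^{s\cL}(|\psi\rangle\langle\psi|))$, whose oscillation is at most $\Delta_{\cL}(s)$. This proves \eqref{eq: mixing}, since $d\le2^r$. Taking $s=2t_{\cL}$ and $t=Cr^2t_{\rm pur}$ gives the upper bound in \eqref{eq: times}. The lower bound holds because the density matrix is the mean of the ensemble.

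The operator $P_{1/M}$ is compact on $C(\cP)$ by Proposition \ref{prop: smoothing}, so the spectrum of $\mathcal{W}$ consists of eigenvalues. Suppose that $\mathcal{W}f=zf$ with $\mathrm{Re}\,z>-\lambda_{\rm pur}$. The estimate above places $f$ within $O(e^{-t\,\mathrm{Re}\,z}a(t))\to0$ of the finite-dimensional space of linear observables. Thus $f$ belongs to this space, on which $\mathcal{W}$ acts as $\cL^\dagger$.
\end{proof}

For the systems of Lemma \ref{lem: depth}, the entire distribution of the wave function therefore equilibrates in polynomial time whenever $t_{\cL}$ and $t_{\rm pur}$ are polynomial. The next example, proved in Appendix \ref{app: corollaries}, requires no further assumption.

\begin{corollary}[Non-uniform priors]\label{cor: gap}
Fix $\beta>0$. Take $H=n^{-2}\sum_iZ_iZ_{i+1}$ and the $4n$ jump operators $X_i,Y_i,Z_i,\sqrt\beta\,|0\rangle\langle1|_i$. For large $n$, there is a unique stationary law. It has a smooth positive density, and its density matrix is not maximally mixed. Moreover, $\mathrm{gap}(\mathcal{W})\ge1/4$ and $t_{\rm mix}\le Cn^2$.
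\end{corollary}

\subsection{A local universal prior}
At a constant purification rate, reaching the scale $e^{-Cn^2}$ takes time of order $n^2$. To gain a factor $n$, we arrange that any two bit strings are distinguished by order $n$ detectors.

Write $|x|$ for the Hamming weight of $x\in\mathbb{F}_2^n$. There is an invertible binary matrix $\Theta$ such that
\begin{align}
|x|+|\Theta x|>n/10\qquad\text{for all }x\ne0.\label{eq: code}
\end{align}
This is the Gilbert-Varshamov argument. The number $b$ of strings of weight at most $n/10$ satisfies $b^2<2^n$. For a uniformly random invertible $\Theta$, the expected number of $x\neq0$ with $|x|\le n/10$ and $|\Theta x|\le n/10$ is $(b-1)^2/(2^n-1)<1$.

Kutin, Moulton and Smithline \cite{kms} proved that every invertible linear map of $n$ bits can be computed in place by a circuit of nearest-neighbour CNOT gates on a line, with depth at most $5n$. One layer is generated in unit time by the Hamiltonian $\frac\pi2\sum(I-\mathrm{CNOT})$, where the sum is over the gates of the layer.

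\begin{definition}[Forward schedule and prior]\label{def: schedule}
For $t_*>0$, run the following stages, of total duration $T=3t_*+5n+2$.
\begin{enumerate}
\item \emph{Smooth}: apply $\cL_{\rm Is}$ for unit time.
\item \emph{Depolarize}: apply the jump operators $X_i,Y_i,Z_i$, with $H=0$, for time $t_*$.
\item \emph{Measure}: apply the jump operators $Z_i$, with $H=0$, for time $t_*$.
\item \emph{Encode}: apply the circuit $|x\rangle\mapsto|\Theta x\rangle$, with no jump operators, in time $5n$.
\item \emph{Measure}: repeat stage 3.
\item \emph{Smooth}: repeat stage 1.
\end{enumerate}
The prior $q$ is the law obtained by applying stage 6 to a uniformly random computational basis state.
\end{definition}

The prior depends only on $n$. Stage 1 plays no role in forgetting; it ensures that the score exists at all positive times.

\begin{theorem}[Universal prior in linear time]\label{thm: prior}
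The schedule of Definition \ref{def: schedule} has at most $3n$ jump operators, each acting on one qubit, and a nearest-neighbour Hamiltonian with bounded terms. For every initial ensemble $p_0$ and every $T\ge Cn$,
\begin{align}
\TV(p_T,q)\le e^{-cT}.
\end{align}
\end{theorem}

\begin{proof}
For one qubit with the jump operator $Z$, the solution of \eqref{eq: linear} is $e^{\xi(t)Z-t/2}$. The propagator of stages 3--5 therefore acts as $g|x\rangle=g_x|\Theta x\rangle$, with
\begin{align*}
g_x=\prod_{i=1}^n e^{(-1)^{x_i}\xi_i-t_*/2}\;\prod_{i=1}^ne^{(-1)^{(\Theta x)_i}\xi_i'-t_*/2}.
\end{align*}
Here $\xi_i,\xi_i'$ are independent complex Gaussian variables of variance $t_*$. In $\E|g_xg_y|$, a position where the two signs agree contributes a factor $1$, and a position where they differ contributes $e^{-t_*}$. The singular values of $g$ are the $|g_x|$, so \eqref{eq: code} gives
\begin{align*}
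\E[s_1s_2]\le\sum_{x\ne y}e^{-t_*(|x+y|+|\Theta(x+y)|)}\le4^ne^{-nt_*/10}.
\end{align*}

Let $0\le f\le1$, and let $u$ be the image of $f$ under the transition operator of stage 6. By Lemma \ref{lem: depth} and Proposition \ref{prop: smoothing}, $u$ is $e^{Cn^2}$-Lipschitz. If $\rho$ is the density matrix after stage 2, Lemma \ref{lem: rank one} gives
\begin{align*}
\Big|\int f\,dp_T-\tr(O\rho)\Big|\le e^{Cn^2-nt_*/10}.
\end{align*}
Stage 2 replaces each qubit by $I/2$ with probability $1-e^{-4t_*}$. Hence $|\tr(O\rho)-\tr(O)/d|\le ne^{-4t_*}$.

It remains to identify $\tr(O)/d=\E[u(e(g))\,\|g\|_2^2/d]$. We have $e(g)=|\Theta x_*\rangle$, where $x_*$ is the almost surely unique maximizer of $|g_x|$. For any $y$, changing the signs of suitable noises replaces $g_x$ by $g_{x+y}$ and preserves $\|g\|_2$. So $x_*$ is uniform under the weight $\|g\|_2^2/d$, and
\begin{align*}
\tr(O)/d=2^{-n}\sum_xu(|x\rangle)=\int f\,dq.
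\end{align*}
We conclude that $\TV(p_T,q)\le ne^{-4t_*}+e^{Cn^2-nt_*/10}$, which implies the claim.
\end{proof}

\subsection{Reversal from the local prior}
When $p_t$ has a smooth positive density with respect to $m$, the reversal of \eqref{eq: gisin} in the time $\tau=T-t$ is \cite[Theorem~1]{vr}
\begin{align}
|d\psi\rangle=\Big[-A-\sum_k\langle\psi|B_k^\dagger B_k|\psi\rangle+\sum_k\overline{\big(\partial_{B_k}\log p_t-d\,l_k\big)}\,B_k\Big]|\psi\rangle\,d\tau+\sum_kB_k|\psi\rangle\,d\tilde\xi_k .\label{eq: backward}
\end{align}
The score $\partial_{B_k}\log p_t$ is the derivative of the log density along the $k$-th complex noise field. For our schedule there are at most $3n$ scores, and each multiplies a single-qubit operator. The required regularity is proved in Appendix \ref{app: corollaries}.

\begin{corollary}[Generation]\label{cor: generation}
Use the schedule of Definition \ref{def: schedule} with $T\ge Cn$ and any initial ensemble. Then $p_t$ has a smooth positive density for all $t>0$. Fix $0<\delta<T$, and let $\sigma_k(\psi,t)$ be approximate scores on $[\delta,T]$ that are bounded, piecewise continuous in $t$ and uniformly Lipschitz in $\psi$. Let $\hat p_\delta$ be the law at $t=\delta$ of \eqref{eq: backward}, run with these scores and started from $q$. Then
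\begin{align}
\TV(\hat p_\delta,p_\delta)\le e^{-cT}+\Big(\frac12\int_\delta^T\E_{p_t}\sum_k\big|\partial_{B_k}\log p_t-\sigma_k\big|^2\,dt\Big)^{1/2}.
\end{align}
The Wasserstein distance between $p_\delta$ and $p_0$ is at most $C\sqrt{n\delta}$.
\end{corollary}

\section{Lower bounds}\label{sec: lower}
We say that a schedule \emph{forgets} if its final laws from any two initial states are within total variation distance $1/2$. It is \emph{two-body} if each jump operator, and each term of the Hamiltonian, acts on at most two qubits. The number of terms and their geometry are arbitrary. Let $V$ be the span of $I$ and all operators $K,L_k$ that occur in the schedule, and put
\begin{align}
Q:=n\,(1+S)^3\dim V.
\end{align}
For a two-body schedule, $\dim V=O(n^2)$. Finally, let $\rho_T=g_Tg_T^\dagger/\|g_T\|_2^2$ be the state conditioned on the record when the input is maximally mixed.

The three bounds below come from one observation. For a fixed input, the output lies near a finite set whose size is controlled by the amount of noise. A schedule that forgets must also send a uniformly random input near this set. The proof is in Appendix \ref{app: lower}.

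\begin{theorem}[The cost of forgetting]\label{thm: lower}
\leavevmode
\begin{enumerate}
\item For $n\geq C$, every two-body schedule that forgets has cost $S\ge cn^2$.
\item If a schedule takes some pure state to within total variation distance $1/2$ of the uniform law $m$, then $Q\ge c\,2^n$.
\item If a schedule forgets, then $\|\rho_T\|\ge c/Q$ with Born probability at least $1/4$.
\end{enumerate}
\end{theorem}

Part 1 and Theorem \ref{thm: prior} show that the least cost of forgetting with two-body dynamics is $\Theta(n^2)$. At strength $M=\Theta(n)$, the least time is $\Theta(n)$. Part 2 shows that it was necessary to give up the uniform prior.

Part 3 complements Theorem \ref{thm: mixing}. Consider Lindbladians of polynomial strength with polynomially many jump operators. Suppose they are in a mixed phase, in the sense that for some $\alpha>0$ and each $t\le e^{\alpha n}$, the min-entropy $-\log\|\rho_t\|$ exceeds $\alpha n$ with probability greater than $3/4$. Then $t_{\rm mix}$ is exponential in $n$, however fast the density matrix relaxes.

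\section{Discussion}\label{sec: discussion}
The forward process of a quantum diffusion model can be geometrically local and of linear duration, and still forget arbitrary data in total variation. Purification is what makes this possible. It confines the ensemble to a neighbourhood so thin that a few noise sources can randomize all the remaining directions.

Our bounds concern the number of noise channels, their locality and the duration of the process. They do not bound the size of the scores, the cost of learning them, or the number of steps needed to integrate \eqref{eq: backward}. Some exponential cost must remain for arbitrary data, because a generic $n$-qubit state has no short circuit. It would be useful to identify structured ensembles for which the backward process is also efficient.

For time-independent chains, Theorem \ref{thm: mixing} takes the purification time as an input, and we have not tried to locate the transition in any model. In the example of Corollary \ref{cor: gap}, our bounds place the mixing time between order $n$ and order $n^2$. We do not know its exact order.

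\appendix
\section{Proof of Lemma \ref{lem: depth}}\label{app: depth}
We first produce the Pauli strings supported on one edge, and then grow them along a spanning tree.

\begin{proof}
Call a non-identity Pauli string \emph{elementary} if its support is contained in an edge. For a Pauli string $P$, the map $\frac14[P,[P,\cdot\,]]$ projects onto the strings that anticommute with $P$. Four commutators with single-qubit Pauli matrices therefore select the strings with a prescribed non-identity letter at one site. Since $K$ is two-body, eight commutators isolate from it the given string on an edge. At most two more turn this string into any of the nine two-qubit strings on that edge. The single-qubit strings are available directly. So each elementary string, multiplied by a scalar of modulus at least $8^{-6n}$, is a bracket with at most $11$ factors.

Taking the commutator of a string with an anticommuting elementary string $P$ multiplies it by $2P$. Call this a move. Up to scalars, moves are reversible. On one edge, any non-identity string can be turned into any other in at most two moves. Indeed, if the two anticommute we use their product as $P$, and otherwise we pass through a two-qubit string that anticommutes with both.

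Now take any non-identity string and remove the leaves of a spanning tree one at a time. If the string acts on the current leaf, use at most two moves on its edge to leave the identity on the leaf and $Z$ on its parent. When one edge remains, the string is elementary. Reversing the moves writes the original string as an iterated commutator of at most $2n$ elementary strings, up to a scalar. Thus a multiple of each non-identity string, with coefficient of modulus at least $8^{-12n^2}$, is a bracket with at most $22n$ factors.

Finally, a traceless $U$ satisfies $|\tr(U^\dagger P)|\ge d^{-1/2}\|U\|_2$ for some non-identity string $P$. Definition \ref{def: depth} therefore holds with $r=Cn$.
\end{proof}

\section{Proof of Proposition \ref{prop: smoothing}}\label{app: smoothing}
The first three steps bound the inverse of the Malliavin covariance of the propagator. The last step is an integration by parts.

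\begin{proof}
Rescale time so that $M=1$. Total variation distance contracts under Markov operators, so it suffices to take $t=1$. Let $\mathfrak{g}$ be the space of traceless matrices, with $\langle U,W\rangle=\tr(U^\dagger W)$. Put $L_0=K$, and define operators on $\mathfrak{g}$ by $R_sW=g_s^{-1}Wg_s$ and $\cA_kW=[W,L_k]$. The chain rule gives
\begin{align}
dR_s=R_s\Big(\cA_0\,ds+\sum_{k\ge1}\cA_k\,d\xi_k\Big),\qquad\|\cA_0\|\le2,\qquad\sum_{k\ge1}\|\cA_k\|^2\le4.\label{eq: R}
\end{align}
Define
\begin{align*}
\Gamma_tU:=\int_0^t\sum_{k\ge1}R_sL_k\,\langle R_sL_k,U\rangle\,ds,\qquad\Gamma:=\Gamma_1,\qquad \kappa:=\sup_{s\le1}\|g_s\|\,\|g_s^{-1}\|.
\end{align*}
Then $\|R_s^{\pm1}\|\le\kappa$ and $\|\Gamma_s\|\le d\kappa^2$ for $s\le1$. By \eqref{eq: moments}, $\E\kappa^p\le d^{C_p}$. We will prove that
\begin{align}
\E\|\Gamma^{-1}\|^8\le e^{Cr^2}.\label{eq: gamma}
\end{align}
Throughout, $h$ is a negative power of two with $h\le h_0:=2^{-C_0r}$. The integer $C_0$ is a large absolute constant, and the constants $C$ in Steps 1 and 2 do not depend on it. Recall that $d\le2^r$.

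\medskip\noindent\emph{Step 1: the mean signal in one window.}
Fix a unit vector $U\in\mathfrak{g}$. Regard $\mathcal{Y}=(\langle U,R_sL_k\rangle)_{k\ge1,\,0\le s\le h}$ as a random vector with squared norm $\sum_k\int_0^h|\langle U,R_sL_k\rangle|^2ds$. Iterating Duhamel's formula in \eqref{eq: R} gives its Wiener chaos expansion $\mathcal{Y}=\sum_{j\ge0}\mathcal{Y}_j$. By It\^o's isometry,
\begin{align}
\E\|\mathcal{Y}_j\|^2=\sum_{k,k_1,\dots,k_j\ge1}\;\int_{t_i\geq0,\ t_0+\dots+t_j\le h}|\varphi(t)|^2\,dt_0\cdots dt_j,\label{eq: chaos}
\end{align}
where
\begin{align*}
\varphi(t)=\big\langle U,\,e^{t_0\cA_0}\cA_{k_1}e^{t_1\cA_0}\cdots\cA_{k_j}e^{t_j\cA_0}L_k\big\rangle .
\end{align*}
In particular, $\E\|\mathcal{Y}_j\|^2\le e^{4h}d\,4^jh^{j+1}\le(4h)^j$.

For a lower bound, take the bracket provided by Definition \ref{def: depth}. It contains some $L_k$ with $k\ge1$. By the Jacobi identity it is a signed sum of at most $2^r$ terms, each a product of fewer than $r$ operators $\cA_i$ applied to $L_k$. One of these terms, say $\cA_0^{a_0}\cA_{k_1}\cA_0^{a_1}\cdots\cA_{k_j}\cA_0^{a_j}L_k$, has overlap at least $4^{-r^2}$ with $U$. For the corresponding function $\varphi$ and multi-index $a$, this means
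\begin{align*}
|\partial^a\varphi(0)|\ge4^{-r^2},\qquad j+|a|<r.
\end{align*}

Put $\ell=h/r$, so that the cube $[0,\ell]^{j+1}$ lies in the domain of integration in \eqref{eq: chaos}. Let $\Pi(v)$ be the Taylor polynomial at zero of $\varphi(\ell v)$, of total degree $3r$. Expanding the exponentials shows that on $[0,1]^{j+1}$,
\begin{align*}
|\varphi(\ell v)-\Pi(v)|\le2^r\sqrt d\sum_{p>3r}\frac{(2h)^p}{p!}\le h^{2r}.
\end{align*}
The coefficient of $v^a$ in $\Pi$ has modulus at least $4^{-r^2}\ell^{|a|}/a!\ge4^{-r^2}(h/r^2)^r$.

On the other hand, every coefficient of $\Pi$ is at most $C^r\|\Pi\|_{L^2([0,1]^{j+1})}$ in modulus. To see this, expand $\Pi$ in products of orthonormal Legendre polynomials on $[0,1]$. At most $2^{4r}$ such products have total degree at most $3r$, and each has coefficients bounded by $C^r$. For large $C_0$ it follows that $\|\Pi\|_{L^2}\ge2h^{2r}$. Hence $\varphi(\ell\,\cdot)$ has $L^2$ norm at least $h^{2r}$, and \eqref{eq: chaos} gives
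\begin{align}
\E\|\mathcal{Y}\|^2\ge\ell^{j+1}h^{4r}\ge h^{6r}.\label{eq: signal}
\end{align}

\medskip\noindent\emph{Step 2: the probability of a signal.}
Hypercontractivity \cite{nualart} states that an element of the $j$-th Wiener chaos satisfies $\|\mathcal{Y}_j\|_{L^4}\le3^{j/2}\|\mathcal{Y}_j\|_{L^2}$. The inequality extends to Hilbert-valued variables by Minkowski's inequality. Together with \eqref{eq: signal}, it gives
\begin{align*}
\|\mathcal{Y}\|_{L^4}\le\sum_{j\le8r}3^{j/2}\|\mathcal{Y}\|_{L^2}+\sum_{j>8r}(12h)^{j/2}\le C^r\|\mathcal{Y}\|_{L^2},
\end{align*}
because the second sum is at most $h^{3r}$. The Paley-Zygmund inequality now yields
\begin{align}
\Prob\big(\|\mathcal{Y}\|^2\ge\tfrac12h^{6r}\big)\ge C^{-r},\label{eq: window}
\end{align}
uniformly in $U$ and $h$.

\medskip\noindent\emph{Step 3: all directions at once.}
Divide $[0,1]$ into $1/h$ windows. If a window starts at time $s$, then $R_{s+t}=R_sR'_t$, where $R'$ is a copy of $R$ independent of the past. We apply \eqref{eq: window} conditionally on the past, with the unit vector $R_s^*U/\|R_s^*U\|_2$. The probability that the event in \eqref{eq: window} fails in every window is at most $(1-C^{-r})^{1/h}\le\exp(-h^{-1/2})$. Since $\|R_s^*U\|_2\ge1/\kappa$, we obtain
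\begin{align*}
\Prob\Big(\langle U,\Gamma U\rangle<\frac{h^{6r}}{2\kappa^2}\Big)\le\exp(-h^{-1/2}).
\end{align*}

Take a net of mesh $h^{12r}$ in the unit sphere of $\mathfrak{g}$, with at most $(3h^{-12r})^{2d^2}\le\exp(h^{-1/4})$ points. Suppose that $\kappa\le h^{-r}$ and that $\langle U,\Gamma U\rangle\ge h^{6r}/(2\kappa^2)$ at all points of the net. Then $\|\Gamma\|\le h^{-3r}$, and every unit vector $U$ satisfies
\begin{align*}
\langle U,\Gamma U\rangle\ge\tfrac12h^{8r}-2h^{9r}\ge h^{9r}.
\end{align*}
Therefore
\begin{align*}
\Prob\big(\|\Gamma^{-1}\|>h^{-9r}\big)\le\exp\big(h^{-1/4}-h^{-1/2}\big)+h^{100r}\,\E\kappa^{100}\le h^{90r},
\end{align*}
where $\|\Gamma^{-1}\|=\infty$ if $\Gamma$ is singular. Summing over the dyadic $h\le h_0$ gives
\begin{align*}
\E\|\Gamma^{-1}\|^8\le h_0^{-72r}+\sum_{h\le h_0}(h/2)^{-72r}h^{90r},
\end{align*}
which proves \eqref{eq: gamma}.

\medskip\noindent\emph{Step 4: integration by parts.}
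Let $(E_i)$ be an orthonormal basis of $\mathfrak{g}$ over $\mathbb{R}$. Let $D_i$ be the Malliavin derivative along the adapted shift $d\xi_k\mapsto d\xi_k+\epsilon\langle R_sL_k,E_i\rangle\,ds$. The integration by parts formula \cite{nualart} reads
\begin{align*}
\E[D_i\Phi]=\E[\Phi\,N_i],\qquad N_i:=2\,\mathrm{Re}\sum_k\int_0^1\overline{\langle R_sL_k,E_i\rangle}\,d\xi_k .
\end{align*}
Variation of constants in \eqref{eq: linear} gives $D_ig_s=g_s\,\Gamma_sE_i$. Hence $D_i(R_sL_k)=[R_sL_k,\Gamma_sE_i]$ and $\|D_i\Gamma\|\le4d^2\kappa^4$.

Let $W\in\mathfrak{g}$ be anti-Hermitian, and write $\Gamma^{-1}W=\sum_ic_iE_i$ with real coefficients. Then $\sum_ic_iD_ig_1=g_1W$. For a smooth function $f$ on $\cP$ with $|f|\le1$, put $F(\phi)=\|\phi\|^2f([\phi])$. By \eqref{eq: born},
\begin{align*}
\frac{d}{d\epsilon}\Big|_{\epsilon=0}(P_1f)(e^{\epsilon W}\psi)=\sum_i\E\big[c_i\,D_i\big(F(g_1\psi)\big)\big]=\sum_i\E\big[F(g_1\psi)\,(c_iN_i-D_ic_i)\big].
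\end{align*}
The second equality is justified by first replacing $\Gamma^{-1}$ with $(\Gamma+\eta)^{-1}$ and then letting $\eta\downarrow0$, using \eqref{eq: gamma} for domination. We have
\begin{align*}
|c_i|\le\|\Gamma^{-1}\|\,\|W\|_2,\qquad|D_ic_i|\le4d^2\kappa^4\|\Gamma^{-1}\|^2\|W\|_2.
\end{align*}
There are fewer than $2d^2$ terms. The variables $F(g_1\psi)$, $N_i$ and $\kappa$ have moments of any fixed order bounded by a power of $d$. H\"older's inequality and \eqref{eq: gamma} thus bound the derivative by $e^{Cr^2}\|W\|_2$, uniformly in $\psi$.

Any two states $\psi,\chi$ are related by a rotation $e^W$ in the plane that they span, with $\|W\|_2\le C\,\dist(\psi,\chi)$. Integrating along this rotation and taking the supremum over $f$ completes the proof.
\end{proof}

\section{Proof of Corollaries \ref{cor: gap} and \ref{cor: generation}}\label{app: corollaries}
Both corollaries use the following regularity statement.

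\begin{lemma}[Positive density]\label{lem: positive}
Let $H=J\sum_iZ_iZ_{i+1}$ with $J\ne0$. Suppose that all jump operators act on single qubits and that they include all $X_i,Y_i,Z_i$. Then $p_t$ has a smooth positive density for every $t>0$ and every $p_0$. Any subsequent schedule preserves this property.
\end{lemma}

\begin{proof}
The noise fields of \eqref{eq: gisin} are the vector fields induced on $\cP$ by $L_k$ and $iL_k$, up to a constant factor. The Stratonovich drift is the field induced by $K$, plus a smooth combination of the noise fields. By Appendix \ref{app: depth} the brackets span $\mathfrak{g}$, and $SL_d(\mathbb{C})$ acts transitively on $\cP$. H\"ormander's theorem therefore gives a smooth density.

The action of a matrix $g$ on $\cP$ has Jacobian $|\det g|^2\|g\psi\|^{-2d}$ \cite[Appendix~A]{vr}. Changing variables in \eqref{eq: born}, with $g$ the propagator from $t$ to $t+s$, gives
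\begin{align}
p_{t+s}(\chi)=\E\big[|\det g|^{-2}\,\|g^{-1}\chi\|^{-2d-2}\,p_t([g^{-1}\chi])\big].\label{eq: density}
\end{align}
By \eqref{eq: moments}, this formula preserves smoothness and positivity under any schedule. It also produces positivity from a nonzero continuous density, provided that $g$, normalized to have determinant one, has full support in $SL_d(\mathbb{C})$. We now verify this.

By the support theorem \cite{sv}, the support at time $s$ is the closure of the set reached at time $s$ by $\dot g=(K_0+\sum_ku_kL_k)g$. Here the $u_k$ are complex controls and $K_0$ is the traceless part of $K$. Let $\Sigma$ be the set of limits of matrices reached in times tending to zero. It is a closed semigroup, and large controls show that it contains $SL_2(\mathbb{C})^{\otimes n}$.

Put $Z^\pm=(Z\mp iY)/2$, so that $[X,Z^\pm]=\pm2Z^\pm$. For $b=e^{\lambda(X_i+X_{i+1})}$ and $\mathrm{Re}\,\lambda\to\infty$,
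\begin{align*}
bK_0b^{-1}=-iJe^{4\lambda}Z_i^+Z_{i+1}^++O(e^{2\,\mathrm{Re}\,\lambda}).
\end{align*}
Letting $\epsilon\downarrow0$ in $be^{\epsilon K_0}b^{-1}$, with $-i\epsilon Je^{4\lambda}=z$ fixed, shows that $\exp(zZ_i^+Z_{i+1}^+)\in\Sigma$ for every $z\in\mathbb{C}$. By the commutator argument of Appendix \ref{app: depth}, these groups and the single-qubit groups generate $SL_d(\mathbb{C})$. So the support at time $s$ contains $e^{sK_0}\Sigma=SL_d(\mathbb{C})$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor: gap}]
Lemma \ref{lem: depth} applies for large $n$. Let $g^0=\bigotimes_ig^{(i)}$ be the propagator up to time $t$ with $H$ removed. Duhamel's formula and \eqref{eq: born} give $\|(g-g^0)\psi\|_{L^2}\le t\|H\|\le t/n$.

The determinant of $g^{(i)}$ is deterministic and has modulus at most $e^{-3t}$. Its smaller singular value is therefore at most $e^{-3t/2}$. Delete this singular value to obtain a rank-one matrix $w^{(i)}$, which satisfies $\E[w^{(i)\dagger}w^{(i)}]\le I$. Replacing the factors one at a time, we find for $w=\bigotimes_iw^{(i)}$ and all unit $\psi$ that
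\begin{align*}
\|(g-w)\psi\|_{L^2}\le t/n+ne^{-3t/2}.
\end{align*}
Since $w$ has rank one, $g\psi\wedge g\chi=(g-w)\psi\wedge g\chi+w\psi\wedge(g-w)\chi$. Hence $a(t)\le2t/n+2ne^{-3t/2}$.

Without $H$, the master equation resets each qubit at rate $4$. Duhamel's formula then gives $\Delta_{\cL}(t)\le ne^{-4t}+2t/n$. At $t=2\log n$, both $a(t)$ and $\Delta_{\cL}(t)$ are at most $n^{-1/2}$ for large $n$. By submultiplicativity, $\lambda_{\rm pur}\ge1/4$, $\mathrm{gap}(\cL)\ge1/4$ and $a(t)\le\sqrt n\,e^{-t/4}$ for all $t$.

Theorem \ref{thm: mixing} now gives the gap, and \eqref{eq: mixing} gives the mixing time. Since $\Delta(t)\to0$, the stationary law is unique. Its density is smooth and positive by Lemma \ref{lem: positive}, and its mean is not $I/d$ because $\cL(I)\ne0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor: generation}]
Lemma \ref{lem: positive} gives the regularity of $p_t$. We use the Girsanov bound of \cite[Proposition~3]{vr}. On an interval where $p_t>0$ and the scores are continuous and Lipschitz, it states that the relative entropy $\mathrm{KL}(p_t\|\hat p_t)$ increases in reverse time by at most $\int\E_{p_t}\sum_k|\partial_{B_k}\log p_t-\sigma_k|^2dt$. Apply it successively on the pieces of the schedule, with the approximate process started from $p_T$. Pinsker's inequality gives the second term of the bound. Starting from $q$ instead changes the output by at most $\TV(p_T,q)$, which is bounded by Theorem \ref{thm: prior}.

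For the last claim we may assume $\delta\le1$, since distances are at most one. By \eqref{eq: dist} and \eqref{eq: born}, the mean squared distance travelled from $\psi$ in time $\delta$ is at most
\[
\E\|(g_\delta-I)\psi\|^2=2-2\,\mathrm{Re}\langle\psi|e^{\delta K}|\psi\rangle\le2M\delta\le 8n\delta.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm: lower}}\label{app: lower}
We approximate the propagator by its conditional expectation given finitely many bits of the record. With this choice the squared errors of successive intervals add, and no factor exponential in $S$ appears. Let $V^j$ be the span of the products of $j$ elements of $V$.

\begin{lemma}[Covering the output]\label{lem: cover}
Fix a schedule, an initial state $\psi$, and integers $j,N\ge1$ with $h:=(1+S)/N\le c$. There is a finite set $\cN\subset\cP$ such that
\begin{align*}
\int\dist(\chi,\cN)^2\,P_T(\psi,d\chi)\le N(Ch)^{j+1},\qquad\log|\cN|\le CN\dim(V^j)\big(n+j\log(1/h)\big).
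\end{align*}
\end{lemma}

\begin{proof}
Cut the schedule into $N$ intervals of cost at most $h$, and let $G$ be the propagator over one of them. Let $G^{(j)}\in V^j$ be the $j$-th Picard iterate of \eqref{eq: linear}, starting from $G^{(0)}=I$. By the Burkholder-Davis-Gundy inequality, each iteration reduces the $L^4$ error on a vector by a factor $C\sqrt h$. So for every unit vector $\phi$,
\begin{align*}
\|(G-G^{(j)})\phi\|_{L^4}\le(C\sqrt h)^{j+1}.
\end{align*}
Together with \eqref{eq: moments}, this also gives $\E\|G^{(j)}\|^4\le Cd^2$.

Put $\eta=h^{(j+1)/2}$. If $\|G^{(j)}\|\le d/\eta$, round $G^{(j)}$ to an $\eta$-net of that operator-norm ball in $V^j$. Otherwise replace it by zero. The result $\tilde G$ takes at most $1+(3d/\eta^2)^{2\dim V^j}$ values, and $\E\|G^{(j)}-\tilde G\|^2\le C\eta^2$.

Let $\hat G=\E[G\,|\,\tilde G]$. Conditional expectation is an orthogonal projection, and $\E\|G\phi\|^2=1$. Hence
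\begin{align*}
1-\E\|\hat G\phi\|^2=\E\|(G-\hat G)\phi\|^2\le\E\|(G-\tilde G)\phi\|^2\le(Ch)^{j+1}.
\end{align*}
By independence, $\hat g=\hat G_N\cdots\hat G_1$ is the conditional expectation of $g_T$ given $\tilde G_1,\dots,\tilde G_N$. Applying the last bound to one factor at a time gives
\begin{align*}
\E\|(g_T-\hat g)\psi\|^2=1-\E\|\hat g\psi\|^2\le N(Ch)^{j+1}.
\end{align*}
Let $\cN$ consist of $\psi$ and the rays of the nonzero values of $\hat g\psi$. The claim follows from \eqref{eq: dist} and \eqref{eq: born}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: lower}]
Write $\cN_\varrho$ for the set of states within distance $\varrho$ of $\cN$. If the mean squared distance in Lemma \ref{lem: cover} is at most $\varrho^2/8$, then $P_T(\psi,\cN_\varrho)\ge7/8$. Any law within total variation distance $1/2$ of $P_T(\psi,\cdot)$ then gives $\cN_\varrho$ a mass of at least $3/8$.

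If the schedule forgets, this applies to the output from a uniformly random input $\psi_0$. Let $\Prob_m$ be the joint physical law of $\psi_0$ and $g=g_T$ in that experiment. Under $\Prob_m$, the record has density $\|g\|_2^2/d\le\|g\|^2$ with respect to the Wiener measure, as it does for a maximally mixed input. Given $g$, the state $\psi_0$ has density $d\,\|g\psi_0\|^2/\|g\|_2^2\le d$ with respect to $m$.

\medskip\noindent\emph{Part 1.}
Suppose that $S\le c_0n^2$, with $c_0$ a small constant. Take $j=\lfloor n/100\rfloor$, $N=\lceil2^{n/4}\rceil$ and $\varrho=2^{-n^2/2000}$. For a two-body schedule, $V^j$ lies in the span of the Pauli strings of weight at most $n/50$. Thus
\begin{align*}
\dim V^j\le\sum_{w\le n/50}\binom nw3^w\le2^{n/4}.
\end{align*}
For large $n$ we have $Ch\le2^{-n/5}$. Lemma \ref{lem: cover} then gives a mean squared distance at most $N2^{-n^2/500}\le\varrho^2/8$, and $\log|\cN|\le Cn^22^{n/2}$.

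By Markov's inequality and \eqref{eq: moments},
\begin{align*}
\Prob_m\Big(\|g\|\,\|g^{-1}\|>\frac1{2\varrho}\Big)\le2\varrho\,\E\big[\|g\|^3\|g^{-1}\|\big]\le C\varrho\,d^2e^{CS}.
\end{align*}
This tends to zero as $n\to\infty$ if $c_0$ is small enough. For any $\chi$ we also have
\begin{align*}
\dist(\psi_0,[g^{-1}\chi])\le\|g\|\,\|g^{-1}\|\,\dist([g\psi_0],\chi).
\end{align*}
Outside the exceptional event, $[g\psi_0]\in\cN_\varrho$ therefore forces $\psi_0$ into one of $|\cN|$ balls of radius $1/2$. Given $g$, this has probability at most $d\,|\cN|\,4^{-(d-1)}$, which also tends to zero. So $\Prob_m([g\psi_0]\in\cN_\varrho)<3/8$ for large $n$, and the schedule does not forget.

\medskip\noindent\emph{Part 2.}
Take $j=1$, $\varrho^2=1/2$ and $N=\lceil C(1+S)^2\rceil$. The mean squared distance is at most $1/16$, and $\log|\cN|\le CQ$. Hence
\begin{align*}
3/8\le m(\cN_\varrho)\le e^{CQ}2^{-(d-1)},
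\end{align*}
which gives $Q\ge cd$.

\medskip\noindent\emph{Part 3.}
Use the same $\cN$ and $\varrho$ as in part 2. Given $g$, the output under $\Prob_m$ has the law of $[z]$ weighted by $\|z\|^2$, where $z$ is a centred complex Gaussian vector with covariance $\rho_T$. This is the Scrooge ensemble \cite{jrw}, and the statement follows by representing the uniform input as the ray of a standard Gaussian vector. In the next two displays we condition on $g$ and average over $z$.

Suppose that $\|\rho_T\|\le\eta$. If $\dist([z],\chi)^2\le1/2$, then either $|\langle\chi|z\rangle|^2\ge1/4$ or $\|z\|^2\le1/2$. The first event has probability at most $e^{-1/(4\eta)}$. For the second, we use
\begin{align*}
\E\,e^{-s\|z\|^2}=\det(I+s\rho_T)^{-1}\le e^{-s+s^2\eta/2}
\end{align*}
with $s=1/(2\eta)$, which bounds its probability by $e^{-1/(8\eta)}$. Since $\E\|z\|^4\le2$, the Cauchy-Schwarz inequality gives
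\begin{align*}
\E\big[\|z\|^2\,\mathbf{1}\{\dist([z],\chi)^2\le1/2\}\big]\le2e^{-1/(16\eta)}.
\end{align*}
Summing over $\chi\in\cN$ and averaging over $g$, we find that a schedule that forgets satisfies
\begin{align*}
\frac38\le\Prob_m\big(\|\rho_T\|>\eta\big)+2e^{CQ-1/(16\eta)}.
\end{align*}
For $\eta=c/Q$ with $c$ small enough, the last term is at most $1/8$. This proves the claim.
\end{proof}

\end{document}
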